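\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Tradeoff Between Degrees of Freedom and Decoder Resolution for the Gaussian Interference Channel with Positive Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how many hypotheses about the interference a receiver must distinguish in order to profit from its structure. We consider the real $K$-user Gaussian interference channel with constant positive gains, power $P$ and arbitrary codebooks of length $n$. A decoder has resolution $r$ if each decoding set is a union of at most $P^{nr/2}$ convex sets, as happens for minimum-distance decoding against a list of that many interference vectors. We prove that the sum degrees of freedom (DoF) are at most $1+\binom{K-1}{2}r$. For symmetric channels with almost any cross gain larger than the direct gain, the tradeoff is exactly $1+(K-2)\min\{r,1/2\}$, so time sharing with real interference alignment is optimal. The same formula holds for almost all three-user channels. For almost all channels with $K\geq 8$ users it is false. A new alignment scheme, built from Reed--Solomon codes over a function field, shows that the DoF are then $1+\Theta(K^2r)$ for $r\leq K^{-2}$. For larger $r$ up to $1/2$, we place them between $Kr^{0.707}/4$ and $1+K\sqrt{2r}$, and leave the exact exponent open.
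\end{abstract}

\section{Introduction}
In an interference channel (IC), several senders share a medium and each receiver wants the message of one of them. For two users with Gaussian noise, the Han--Kobayashi region~\cite{HK} is within one bit of the capacity region~\cite{ETW}. For $K\geq 3$ users, the structure of the codebooks matters much more. Time division gives one degree of freedom (DoF) in total, whereas the general upper bound is $K/2$~\cite{HN}. Cadambe and Jafar~\cite{CJ} reached this bound on time-varying channels by interference alignment. For constant real gains, it was reached by Etkin and Ordentlich~\cite{EO} on special channels and by Motahari {\em et al.}~\cite{MOMK} on almost all channels; see also~\cite{OEN} for the symmetric channel at finite power. In the constant-gain schemes that attain $K/2$, each receiver identifies the aligned interference within a set that is, to first order in the exponent, as large as its own codebook.

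In~\cite{Ma}, Ma {\em et al.} expressed the capacity region of a general two-user IC through spectral inf-mutual information rates, and concluded that a receiver gains by modeling the structure of the interference. They compared four decoders, which know the power, the signaling, the inner convolutional code, or the whole code of the interferer. In their simulations the gain grew with the knowledge used. Each of the four models amounts to a list of possible interference vectors. This suggests a question that simulations of particular codes cannot answer: if the codebooks and the lists may be designed freely, how long must the lists be to support a given sum rate?

To our knowledge, earlier converses do not address this question. The limits of nearest-neighbor decoding in~\cite{Lap,STD} and the comparison of interference models in~\cite{ZC} concern random code ensembles. The converse of~\cite{BET} restricts the codes, and the collapse of the DoF proved in~\cite{DJ} comes from channel uncertainty at the senders. The mismatch bounds of~\cite{KG,SB} hold for all codebooks, but treat one user and a prescribed metric.

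In this paper, we restrict only the geometry of the decoders. Each decoding set must be a union of at most $P^{nr/2}$ convex sets, and $d(r)$ denotes the resulting sum DoF. For real scalar channels with positive gains and $K\geq3$, we prove the following.
\begin{itemize}
\item Every channel satisfies $d(r)\leq 1+\binom{K-1}{2}r$, and $K/2$ DoF require $r\geq 1/2$.
\item The tradeoff is exactly $d(r)=1+(K-2)\min\{r,1/2\}$ for almost every symmetric channel with strong interference, and for almost every channel with $K=3$. This is the performance of time sharing between real alignment and single-user transmission.
\item For almost every channel, $d(r)\geq 1+(K-1)^2r/8$ when $r\leq K^{-2}$. Thus the converse gives the gain $d(r)-1$ within a factor of four in this range, and time sharing is strictly suboptimal for $K\geq8$. As $K$ grows, a fixed sum DoF in $(1,2)$ costs resolution $\Theta(K^{-2})$ on almost every channel, but $\Theta(K^{-1})$ on the symmetric channels above.
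\item For almost every channel, $Kr^{0.707}/4\leq d(r)\leq 1+K\sqrt{2r}$ when $r\leq1$. Hence the interference that is resolved can be an arbitrarily small fraction of the data that is delivered, with a per-user DoF that does not vanish as $K$ grows.
\end{itemize}
We do not determine $d(r)$ exactly for generic channels with $K\geq 4$ and $0<r<1/2$.

The converse moves the received vector inside one convex piece of the decoding set, and thereby changes the cross gains. Passing to another channel on which the decoder still succeeds is an idea from mismatched decoding~\cite{KG,SB}, and the conditional copies we use go back to~\cite{ZY}. The direct part uses the monomials of~\cite{CJ} and the Diophantine analysis of~\cite{MOMK}. Its new ingredient is an algebraic pattern in which the many streams of an interferer collapse to few streams at every unintended receiver. The pattern resembles the repair schemes for Reed--Solomon codes of Guruswami and Wootters~\cite{GW}.

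Sec.~\ref{sec:def} sets up the problem. Sec.~\ref{sec:conv} proves the converse. Sec.~\ref{sec:sym} gives a basic coding scheme and settles the symmetric channel, while Sec.~\ref{sec:gen} constructs the new schemes and Sec.~\ref{sec:num} evaluates them. Sec.~\ref{sec:con} lists what remains open.

Random variables are written in upper case. Logarithms are to base two, $H(\cdot)$ is entropy, $h(\cdot)$ is differential entropy, and $\|\cdot\|$ is the Euclidean norm. ``Almost every'' refers to Lebesgue measure.

\section{Basic Definitions and Problem Statement}\label{sec:def}
\subsection{Gaussian IC with Decoders of Limited Resolution}
Let $K\geq3$ and let ${\bf H}=(h_{kj})$ be a $K\times K$ matrix with positive entries, known to all terminals. Over $n$ channel uses, Receiver~$k$ observes
\begin{equation}
Y_k=\sum_{j=1}^K h_{kj}X_j+Z_k\in\mathbb{R}^n,
\end{equation}
where $Z_k$ is a standard Gaussian vector independent of the inputs. The channel is {\em symmetric} if $h_{kk}=1$ and $h_{kj}=\sqrt a$ for all $j\neq k$. This is the $K$-user form of the model simulated in~\cite{Ma}, without the restriction to binary inputs.

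\begin{definition}
An $(n,M_1,\ldots,M_K,L,\varepsilon)$ code with power $P$ has the following parts:
\begin{itemize}
\item[a)] independent messages $W_k$, uniform on $\{1,\ldots,M_k\}$;
\item[b)] codewords ${\bf x}_k(i)\in\mathbb{R}^n$ with $\|{\bf x}_k(i)\|^2\leq nP$, the inputs being $X_k={\bf x}_k(W_k)$;
\item[c)] for each $k$, disjoint decoding sets $\mathcal{B}_{k1},\ldots,\mathcal{B}_{kM_k}\subseteq\mathbb{R}^n$, each of which is a union of at most $L$ convex Borel sets, called its {\em cells};
\item[d)] error probabilities $\Pr\{Y_k\notin\mathcal{B}_{kW_k}\}\leq\varepsilon$ for all $k$.
\end{itemize}
\end{definition}

{\bf Remark}: The main example is a receiver with an arbitrary linear front end ${\bf G}$ and a list $\mathcal{V}$ of at most $L$ vectors, which outputs
\begin{equation}\label{eq:dec}
\hat i=\arg\min_i\ \min_{{\bf v}\in\mathcal{V}}\big\|{\bf G}\big({\bf y}-h_{kk}{\bf x}_k(i)\big)-{\bf v}\big\|.
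\end{equation}
If ties are broken by a fixed ordering of the pairs $(i,{\bf v})$, each pair wins on an intersection of half-spaces, so c) holds. The four models of~\cite{Ma} correspond, up to scaling, to taking $\mathcal{V}$ to be $\{{\bf 0}\}$, all constellation sequences, the inner code, or the whole codebook. The definition also covers successive cancellation with a minimum-distance rule at each stage. It does not cover general sum-product decoders; of the algorithms in~\cite{Ma}, we treat the minimum-distance counterparts. Note that $L$ counts hypotheses, not prior knowledge. The receiver may know every codebook and use that knowledge to shorten its list.

\begin{definition}
The sum capacity $C(P,\rho)$ is the supremum of all $R$ for which there is a sequence of codes with power $P$ such that
$$\varepsilon\to0,\qquad \liminf_{n\to\infty}\frac1n\sum_{k}\log M_k\geq R,\qquad \limsup_{n\to\infty}\frac1n\log L\leq\rho .$$
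The sum DoF at {\em resolution} $r\geq0$ is
$$d(r)=\liminf_{P\to\infty}\frac{C(P,\frac r2\log P)}{\frac12\log P}.$$
\end{definition}

All our upper bounds on $d(r)$ also hold with $\limsup$. Products of convex sets are convex, so time sharing shows that $C(P,\cdot)$ is concave. Hence $d$ is nondecreasing and concave. It is finite by Theorem~\ref{th:conv} below, and therefore continuous on $(0,\infty)$. One active user with nearest-neighbor decoding gives $C(P,0)\geq\frac12\log(1+h_{11}^2P)$, so $d(0)\geq1$.

\subsection{Preliminaries}
For a random vector $V\in\mathbb{R}^n$ with finitely many values and an independent standard Gaussian vector $Z$, put $F(V)=I(V;V+Z)=h(V+Z)-h(Z)$. For $c\geq1$,
\begin{equation}\label{eq:scale}
F(V)\leq F(cV)\leq F(V)+n\log c .
\end{equation}
Indeed, $F(cV)=I(V;V+Z/c)=h(V+Z/c)-h(Z)+n\log c$. The first inequality is data processing, and the second follows from $h(V+Z/c)\leq h(V+Z)$.

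\begin{definition}
Let $m\geq2$ and $\eta\geq0$. A vector ${\bf f}\in\mathbb{R}^m$ is {\em $\eta$-separated} if there is a $c>0$ such that
$|{\bf q}\cdot{\bf f}|\geq c\,\|{\bf q}\|_\infty^{-(m-1)-\eta}$ for all nonzero ${\bf q}\in\mathbb{Z}^m$.
\end{definition}

We use one deep result, the theorem of Kleinbock and Margulis~\cite[Theorem~A]{KM}, in the following form.

{\bf Fact}: {\em If $f_1,\ldots,f_m$ are real polynomials in $s$ variables that are linearly independent over $\mathbb{R}$, then for almost every $x\in\mathbb{R}^s$ the vector $(f_1(x),\ldots,f_m(x))$ is $\eta$-separated for all $\eta>0$.}

This is their theorem applied to the nondegenerate map $(f_2/f_1,\ldots,f_m/f_1)$ on the set where $f_1\neq0$.

\section{Upper Bounds on the Sum Capacity}\label{sec:conv}
This section bounds $C(P,\rho)$ at every power and for all codebooks.

\begin{theorem}\label{th:conv}
For every ${\bf H}$ with positive entries there is a constant $c_{\bf H}$ such that, for all $P>0$, $\rho\geq0$ and $2\leq J\leq K$,
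\begin{equation}\label{eq:conv}
C(P,\rho)\leq\frac KJ\left[\frac12\log(1+P)+\binom{J-1}{2}\rho\right]+c_{\bf H}.
\end{equation}
In particular,
\begin{equation}\label{eq:dconv}
d(r)\leq\min_{2\leq J\leq K}\frac KJ\left[1+\binom{J-1}{2}r\right].
\end{equation}
For the symmetric channel with $a\geq1$, we also have
\begin{equation}\label{eq:sconv}
C(P,\rho)\leq\frac12\log\big(1+P+a(K-1)P\big)+(K-2)\rho .
\end{equation}
\end{theorem}

The proof rests on one lemma. It says that the cross gains at a receiver can be lowered at will, at a cost of $\log(L+1)$ bits for each distinct factor that is used.

\begin{lemma}\label{lem:shrink}
Fix a code, a receiver $k$, a set $\mathcal{T}\subseteq\{1,\ldots,K\}\setminus\{k\}$ and numbers $t_j\in(0,1]$ for $j\in\mathcal{T}$. Let $\nu$ be the number of distinct values smaller than $1$ among the $t_j$, and put
$$\tilde Y=h_{kk}X_k+\sum_{j\in\mathcal{T}}t_jh_{kj}X_j+Z_k .$$
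Then
\begin{equation}\label{eq:shrink}
(1-\varepsilon)\log M_k-1\leq I(X_k;\tilde Y)+\nu\log(L+1).
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:shrink}]
Let $O=(W_1,\ldots,W_K,Z_k)$. Let $S\in\{1,\ldots,L\}$ be the index of the first cell of $\mathcal{B}_{kW_k}$ that contains $Y_k$, and let $S=0$ if there is none. Then $S$ is a function of $O$ and $\Pr\{S=0\}\leq\varepsilon$.

{\bf Resampling.} List the values smaller than $1$ as $\theta_1<\cdots<\theta_\nu$, and set $\theta_{\nu+1}=1$. For $1\leq i\leq\nu$, define
$$\mathcal{T}_i=\{j\in\mathcal{T}:t_j\leq\theta_i\},\qquad U_i=\sum_{j\in\mathcal{T}_i}h_{kj}X_j,\qquad O_i=\big(Z_k,(W_j)_{j\notin\mathcal{T}_i}\big).$$
The variable $U_i$ takes finitely many values and is independent of $O_i$. Given $O$, draw $U'_1,\ldots,U'_\nu$ independently, with $U'_i$ following the conditional law of $U_i$ given $(O_i,S)$. Then $(O_i,S,U'_i)$ and $(O_i,S,U_i)$ have the same law. Both $W_k$ and $Y_k-U_i$ are functions of $O_i$. Therefore, almost surely on $\{S\neq0\}$, the point $Y_k-U_i+U'_i$ lies in cell number $S$ of $\mathcal{B}_{kW_k}$.

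{\bf Averaging.} This cell is convex and contains $Y_k$, so it also contains
$$Y^*=\theta_1Y_k+\sum_{i=1}^{\nu}(\theta_{i+1}-\theta_i)(Y_k-U_i+U'_i).$$
If $t_j=\theta_l$ with $l\leq\nu$, then $j\in\mathcal{T}_i$ exactly for $i\geq l$, and the coefficient of $h_{kj}X_j$ in $Y^*$ is $\theta_l$. With $U_0=\sum_{j\notin\mathcal{T}\cup\{k\}}h_{kj}X_j$, this gives
$$Y^*=\tilde Y+U_0+\sum_{i=1}^\nu(\theta_{i+1}-\theta_i)U'_i .$$
Thus $W_k$ can be recovered from $(\tilde Y,U_0,U')$, where $U'=(U'_1,\ldots,U'_\nu)$, with error probability at most $\varepsilon$.

{\bf The cost of resampling.} The variable $U_0$ is independent of $(W_k,\tilde Y)$, and $(W_k,\tilde Y,U_0)$ is a function of $O$. By Fano's inequality,
$$(1-\varepsilon)\log M_k-1\leq I(W_k;\tilde Y,U_0)+I(W_k;U'|\tilde Y,U_0)\leq I(X_k;\tilde Y)+I(O;U').$$
Finally, since the $U'_i$ are conditionally independent given $O$,
\begin{align*}
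I(O;U')&\leq\sum_{i=1}^\nu\big[H(U'_i)-H(U'_i|O)\big]=\sum_{i=1}^\nu\big[H(U_i)-H(U_i|O_i,S)\big]\\
&=\sum_{i=1}^\nu I(U_i;S|O_i)\leq\nu\log(L+1).
\end{align*}
This proves (\ref{eq:shrink}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:conv}]
Write $\Lambda_k=(1-\varepsilon)\log M_k-1$.

1) Take any $J$ users and relabel them $1,\ldots,J$. We lower the gains so that their receivers see the partial sums of a single series. Set $c_1=1$ and $g_1=h_{11}$, and define recursively
$$c_k=\min_{j<k}\frac{h_{kj}}{g_j},\qquad g_k=\frac{h_{kk}}{c_k}\qquad(2\leq k\leq J).$$
These numbers are positive. Let $V_k=\sum_{j\leq k}g_jX_j$ and $V_0=0$. Apply Lemma~\ref{lem:shrink} at Receiver~$k$ with $\mathcal{T}=\{1,\ldots,k-1\}$ and $t_j=c_kg_j/h_{kj}\in(0,1]$. For $k\geq2$ some $t_j$ equals $1$, so $\nu\leq\max\{k-2,0\}$. Moreover $\tilde Y=c_kV_k+Z_k$, and (\ref{eq:scale}) gives
$$I(X_k;\tilde Y)=F(c_kV_k)-F(c_kV_{k-1})\leq F(V_k)-F(V_{k-1})+2n|\log c_k| .$$
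Summing over $k$, and bounding $F(V_J)$ by the Gaussian maximum-entropy inequality, we get
$$\sum_{k=1}^J\Lambda_k\leq\frac n2\log\Big(1+P\sum_{k=1}^Jg_k^2\Big)+2n\sum_{k=1}^J|\log c_k|+\binom{J-1}{2}\log(L+1).$$
Average this over all sets of $J$ users, multiply by $K/(Jn)$, and let $n\to\infty$. This yields (\ref{eq:conv}), and hence (\ref{eq:dconv}).

2) For the symmetric channel, let $V_k=X_1+\cdots+X_k$ and keep $\mathcal{T}=\{1,\ldots,k-1\}$. Lemma~\ref{lem:shrink} gives $\Lambda_1\leq F(V_1)$. For $2\leq k\leq K-1$, the single factor $t_j=1/\sqrt a$ gives
$$\Lambda_k\leq F(V_k)-F(V_{k-1})+\log(L+1).$$
For $k=K$, take $t_j=1$. By (\ref{eq:scale}),
$$\Lambda_K\leq F(X_K+\sqrt aV_{K-1})-F(\sqrt aV_{K-1})\leq\frac n2\log\big(1+P+a(K-1)P\big)-F(V_{K-1}).$$
Adding these $K$ inequalities, dividing by $n$ and letting $n\to\infty$ gives (\ref{eq:sconv}).
\end{IEEEproof}

\section{Coding Schemes for Decoders of Limited Resolution}
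This section has two aims. We first show that (\ref{eq:sconv}) has the right coefficient. We then show that the quadratic coefficient in (\ref{eq:conv}) has the right order for generic gains.

\subsection{A Coding Scheme and the Symmetric Channel}\label{sec:sym}
A real number $x$ is called badly approximable if $(1,x)$ is $0$-separated. The square root of a positive integer that is not a square is an example.

\begin{theorem}\label{th:sym}
Consider the symmetric channel with $K\geq3$ users.
\begin{itemize}
\item[a)] For almost every $a>1$ and all $r\geq0$,
$$d(r)=1+(K-2)\min\{r,1/2\}.$$
\item[b)] If $a>1$ and $\sqrt a$ is badly approximable, then for all $P\geq2$ and $\rho\geq0$,
$$C(P,\rho)=\tfrac12\log P+(K-2)\min\{\rho,\tfrac14\log P\}+O(1),$$
where the implied constant depends only on $K$ and $a$.
\end{itemize}
\end{theorem}

We state the coding scheme in a form that also serves Sec.~\ref{sec:gen}. Each sender transmits $\alpha$ integer streams over $N$ channel uses. Each receiver combines its $N$ observations into one number, in which the interference occupies $\beta$ streams.

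\begin{lemma}\label{lem:code}
Let $N,\alpha,\beta$ be positive integers, $m=\alpha+\beta$ and $\eta\geq0$. Suppose that there are vectors ${\bf u}_k,{\bf b}_{k1},\ldots,{\bf b}_{k\alpha}\in\mathbb{R}^N$ and real numbers $v_{k1},\ldots,v_{k\beta}$ such that, for every $k$,
\begin{itemize}
\item[i)] $h_{kj}\,{\bf u}_k\cdot{\bf b}_{ji}\in\mathbb{Z}v_{k1}+\cdots+\mathbb{Z}v_{k\beta}$ for all $j\neq k$ and all $i$;
\item[ii)] the numbers $f_{ki}=h_{kk}\,{\bf u}_k\cdot{\bf b}_{ki}$ $(i\leq\alpha)$ and $v_{kl}$ $(l\leq\beta)$ form an $\eta$-separated vector in $\mathbb{R}^m$.
\end{itemize}
Then, for $P\geq 2$ and with an implied constant independent of $P$,
\begin{equation}\label{eq:code}
C\Big(P,\frac{\beta\log P}{2N(m+\eta)}\Big)\geq\frac{K\alpha\log P}{2N(m+\eta)}-O(1).
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:code}]
The modulation follows~\cite{MOMK}. Scaling ${\bf u}_k$ and the $v_{kl}$ together, we may assume $\|{\bf u}_k\|=1$. Put $\Gamma=P^{1/(2(m+\eta))}$ and $Q=\lfloor\kappa_0\Gamma\rfloor$, where $\kappa_0>0$ is a small constant. The positive constants $\kappa_1,\kappa_2,\kappa_3$ below depend on neither $\kappa_0$ nor $P$. The claim is trivial for bounded $P$, so assume $\alpha\log Q>5$.

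{\bf Modulation.} Sender $j$ maps a symbol ${\bf z}\in\{0,\ldots,Q-1\}^\alpha$ to $\lambda\sum_iz_i{\bf b}_{ji}$, where $\lambda=\kappa_1\sqrt P/Q$ and $\kappa_1$ is chosen so that the squared norm is at most $NP$. Receiver $k$ takes the inner product of its $N$ observations with ${\bf u}_k$. If its own sender used ${\bf z}$, then by i) it obtains $\lambda\sum_iz_if_{ki}+v$ plus standard Gaussian noise, where
$$v\in\mathcal{V}_k=\Big\{\lambda\sum_lw_lv_{kl}:\ w_l\in\mathbb{Z},\ |w_l|\leq\kappa_2Q\Big\},\qquad\kappa_2\geq1 .$$
By ii), two points $\lambda\sum_iz_if_{ki}+v$ with different ${\bf z}$ are at distance at least $\kappa_3\sqrt PQ^{-(m+\eta)}\geq\kappa_3\kappa_0^{-(m+\eta)}$. Choose $\kappa_0$ so that this distance is at least $1$ and $|\mathcal{V}_k|\leq(3\kappa_2Q)^\beta\leq\Gamma^\beta$.

{\bf Codebook generation.} Let $n'=\lfloor n/N\rfloor$. Each sender draws $\lceil2^{n'(\alpha\log Q-5)}\rceil$ codewords, each made of $n'$ independent uniform symbols. Leftover channel uses are idle.

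{\bf Decoding.} Receiver $k$ applies (\ref{eq:dec}) with the above front end and the list $\mathcal{V}_k^{n'}$. Hence $L\leq\Gamma^{\beta n'}$, as (\ref{eq:code}) requires. The squared metric of a codeword is the sum over its symbols of
$$\Delta(y,{\bf z})=\min_{v\in\mathcal{V}_k}\Big(y-\lambda\sum_iz_if_{ki}-v\Big)^2 .$$

{\bf Analysis of the error probability.} With probability tending to one, the transmitted codeword has squared metric at most $2n'$. For any $y$, the $Q^\alpha$ points that attain the minima $\Delta(y,{\bf z})$ are at mutual distance at least $1$, so
$$\sum_{\bf z}e^{-\Delta(y,{\bf z})}\leq2\sum_{i\geq0}e^{-i^2}<3.$$
Every other codeword is independent of the observations. By Markov's inequality, its squared metric is at most $2n'$ with probability at most $(3e^2Q^{-\alpha})^{n'}$. Since $3e^2<2^5$, the union bound shows that the expected sum of the $K$ error probabilities tends to zero. Some choice of codebooks therefore gives each user the rate $(\alpha\log Q-5)/N$, which proves (\ref{eq:code}).
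\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:sym}]
The upper bounds are (\ref{eq:sconv}) and the case $J=2$ of (\ref{eq:conv}). For the lower bounds, use Lemma~\ref{lem:code} with $N=\alpha=\beta=1$, ${\bf u}_k={\bf b}_{k1}=1$ and $v_{k1}=\sqrt a$.

a) By the Fact, $(1,\sqrt a)$ is $\eta$-separated for all $\eta>0$ and almost every $a$. Letting $\eta\to0$ gives $d(1/2)\geq K/2$. The claim follows from $d(0)\geq1$, concavity and monotonicity.

b) Here $\eta=0$ is allowed, so $C(P,\frac14\log P)\geq\frac K4\log P-O(1)$. Combine this in the same way with $C(P,0)\geq\frac12\log P$.
\end{IEEEproof}

\subsection{Coding Schemes for Channels with Generic Gains}\label{sec:gen}
Interference aligns by itself on the symmetric channel, so one might expect that no channel has a better tradeoff. For many users, generic channels do much better.

\begin{theorem}\label{th:gen}
Let $K\geq3$ and $\gamma=1/\log(8/3)<0.707$. For almost every ${\bf H}$ with positive entries, the following hold.
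\begin{itemize}
\item[a)] For $0\leq r\leq K^{-2}$,
$$1+\frac{(K-1)^2}{8}\,r\leq d(r)\leq1+\frac{(K-1)(K-2)}{2}\,r .$$
\item[b)] Let $1<\delta<2$. There are $C_\delta$ and $K_\delta$, depending only on $\delta$, such that if $K\geq K_\delta$, then
$$\frac{2(\delta-1)}{K^2}\leq\inf\{r:d(r)\geq\delta\}\leq\frac{C_\delta}{K^2}.$$
\item[c)] For $0\leq r\leq1$, we have $\frac14Kr^\gamma\leq d(r)\leq1+K\sqrt{2r}$.
\item[d)] We have $d(r)=K/2$ if and only if $r\geq1/2$. If $K=3$, then $d(r)=1+\min\{r,1/2\}$.
\end{itemize}
\end{theorem}

The schemes come from an algebraic object that does not involve ${\bf H}$.

\begin{definition}
Let $\mathbb{F}=\mathbb{Q}(\tau)$ be the field of rational functions in a finite tuple $\tau$ of variables. An {\em $(N,\alpha,\beta)$ pattern} for $K$ users consists of vectors ${\bf u}_k,{\bf b}_{k1},\ldots,{\bf b}_{k\alpha}\in\mathbb{F}^N$, subspaces $\mathcal{A}_k\subseteq\mathbb{F}$ of dimension $\beta$ over $\mathbb{Q}$, and nonzero multipliers $c_{kj}\in\mathbb{F}$ $(j\neq k)$, such that, for every $k$,
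\begin{itemize}
\item[P1)] ${\bf u}_k\cdot{\bf b}_{ji}\in c_{kj}\mathcal{A}_k$ for all $j\neq k$ and all $i$;
\item[P2)] ${\bf u}_k\cdot{\bf b}_{k1},\ldots,{\bf u}_k\cdot{\bf b}_{k\alpha}$ are linearly independent over $\mathbb{Q}$.
\end{itemize}
\end{definition}

Condition P1) does not align different interferers with one another, because $c_{kj}$ depends on $j$. The first of the next three lemmas shows that generic gains absorb these multipliers. The other two construct patterns with $\alpha>\beta$.

\begin{lemma}\label{lem:transfer}
If an $(N,\alpha,\beta)$ pattern for $K$ users exists, then for almost every ${\bf H}$,
\begin{equation}\label{eq:transfer}
d\Big(\frac{\beta}{N(\alpha+\beta)}\Big)\geq\frac{K\alpha}{N(\alpha+\beta)} .
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:transfer}]
Choose a basis $a_{k1},\ldots,a_{k\beta}$ of $\mathcal{A}_k$. After dividing it by an integer, we may assume that every $({\bf u}_k\cdot{\bf b}_{ji})/c_{kj}$ with $j\neq k$ is an integer combination of its elements. Introduce $E=K(K-1)$ new variables $g=(g_{kj})_{j\neq k}$, and let $\Omega_\ell$ be the set of the $\ell^E$ monomials in $g$ with all exponents smaller than $\ell$. For each $k$, consider
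\begin{equation}\label{eq:list}
h_{kk}\,\omega\,({\bf u}_k\cdot{\bf b}_{ki})\quad(\omega\in\Omega_\ell,\ i\leq\alpha),\qquad\quad\omega\,a_{kl}\quad(\omega\in\Omega_{\ell+1},\ l\leq\beta)
\end{equation}
as functions of the independent variables $\tau$, $g$ and $h_{11},\ldots,h_{KK}$. Comparing the coefficients of the monomials in $(g,h_{kk})$ and using P2), we see that they are linearly independent over $\mathbb{Q}$. After multiplication by a common denominator they are polynomials with rational coefficients, so they are also independent over $\mathbb{R}$.

By the Fact and Fubini's theorem, we can fix a real value of $\tau$ with two properties. First, all the rational functions involved are defined and all $c_{kj}(\tau)$ are nonzero. Second, for almost every $(g,h_{11},\ldots,h_{KK})$, the vector (\ref{eq:list}) is $\eta$-separated for all $k$, $\ell$ and $\eta>0$. Now put
$$g_{kj}=h_{kj}\,c_{kj}(\tau).$$
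This is an invertible linear change of variables, so the second property holds for almost every ${\bf H}$.

Give Sender $j$ the $\alpha\ell^E$ real vectors $\omega{\bf b}_{ji}$ with $\omega\in\Omega_\ell$. For $j\neq k$,
$$h_{kj}\,{\bf u}_k\cdot(\omega{\bf b}_{ji})=(g_{kj}\,\omega)\,\frac{{\bf u}_k\cdot{\bf b}_{ji}}{c_{kj}},\qquad g_{kj}\,\omega\in\Omega_{\ell+1}.$$
This is an integer combination of the $\beta(\ell+1)^E$ numbers in the second group of (\ref{eq:list}). So Lemma~\ref{lem:code} applies for every $\eta>0$. Letting $\eta\to0$ gives (\ref{eq:transfer}) with $(\alpha\ell^E,\beta(\ell+1)^E)$ in place of $(\alpha,\beta)$. Let $\ell\to\infty$ and use the continuity of $d$ on $(0,\infty)$.
\end{IEEEproof}

The trivial $(1,1,1)$ pattern has ${\bf u}_k={\bf b}_{k1}=c_{kj}=1$ and $\mathcal{A}_k=\mathbb{Q}$. It reproduces the scheme of~\cite{MOMK}.

\begin{lemma}\label{lem:rs}
For every integer $D$ with $2\leq D\leq(K+1)/2$, there is a $(K-D,\ K-2D+2,\ 1)$ pattern for $K$ users.
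\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:rs}]
Let $\tau$ be a single variable, and put $\xi_k=k^2+k\tau$ for $1\leq k\leq K$. Then
\begin{equation}\label{eq:diff}
\xi_k-\xi_j=(k-j)(\tau+k+j).
\end{equation}
The $\xi_k$ are distinct, so the generalized Reed--Solomon code
$$\mathcal{C}=\Big\{{\bf x}\in\mathbb{F}^K:\ \sum_kx_k\,p(\xi_k)=0\ \text{ for all polynomials $p$ over $\mathbb{F}$ of degree less than $D$}\Big\}$$
has dimension $N=K-D$. Identify $\mathcal{C}$ with $\mathbb{F}^N$ by choosing a basis, and let ${\bf u}_k$ represent the functional ${\bf x}\mapsto x_k$.

Fix a sender $j$. Consider the rational vectors ${\bf w}=(w_k)_{k\neq j}$ that satisfy
\begin{equation}\label{eq:mom}
\sum_{k\neq j}w_kk^e=0\qquad(0\leq e\leq2D-4).
\end{equation}
These $2D-3\leq K-2$ Vandermonde equations are independent, so the solutions form a space of dimension $\alpha=K-2D+2$ over $\mathbb{Q}$. For each solution, define ${\bf x}={\bf x}({\bf w})\in\mathbb{F}^K$ by
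$$x_k=\frac{w_k}{\xi_k-\xi_j}\quad(k\neq j),\qquad x_j=-\sum_{k\neq j}\frac{w_k}{\xi_k-\xi_j}.$$
To check that ${\bf x}\in\mathcal{C}$, it suffices to test $p(\xi)=(\xi-\xi_j)^i$ for $0\leq i<D$. The case $i=0$ is the definition of $x_j$. For $i\geq1$, the sum equals $\sum_{k\neq j}w_k(k^2+k\tau-\xi_j)^{i-1}$. The second factor is a polynomial in $k$ over $\mathbb{F}$ of degree at most $2D-4$, so the sum vanishes by (\ref{eq:mom}).

Let ${\bf b}_{j1},\ldots,{\bf b}_{j\alpha}$ be the vectors ${\bf x}({\bf w})$, with ${\bf w}$ running over a basis of the solution space. Then P1) holds with $\mathcal{A}_k=\mathbb{Q}$ and $c_{kj}=1/(\xi_k-\xi_j)$. By (\ref{eq:diff}), the functions $1/(\xi_k-\xi_j)$, $k\neq j$, have distinct poles $\tau=-k-j$. Hence $x_j=0$ only if ${\bf w}={\bf 0}$, which is P2).
\end{IEEEproof}

\begin{lemma}\label{lem:two}
For every $K\geq3$ and every integer $t\geq0$, there is a pattern for $K$ users with $N=2^t$ and $\alpha/\beta=(4/3)^t$.
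\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:two}]
The case $t=0$ is the trivial pattern. For $t=1$, let $B=2^K$ and let $\mathcal{S}_k$ be the set of $x\in\{0,\ldots,B-1\}$ whose $k$-th binary digit is $1$. With $x$ ranging over $\{0,\ldots,B-1\}$, put
$$p_k=\prod_{x\in\mathcal{S}_k}(\tau-x),\qquad q_k=\prod_{x\notin\mathcal{S}_k}(\tau-x),\qquad{\bf u}_k=(p_k,q_k).$$
Give Sender $j$ the $\alpha=2B$ vectors $(\tau^ep_j,0)$ and $(0,\tau^eq_j)$, where $0\leq e<B$.

For $j\neq k$, let $c_{kj}$ be the product of $\tau-x$ over the $B/2$ points $x$ that lie in exactly one of $\mathcal{S}_k$ and $\mathcal{S}_j$. It divides both $p_kp_j$ and $q_kq_j$, and the quotients have degree $B/2$. So P1) holds if $\mathcal{A}_k$ is the space of polynomials of degree less than $\beta=3B/2$. For P2), suppose that $p_k^2f+q_k^2f'=0$ for polynomials $f,f'$ of degree less than $B$. Since $p_k^2$ and $q_k^2$ are coprime and have degree $B$, we get $f=f'=0$.

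For larger $t$, take $t$ copies of this pattern in distinct variables. Form the tensor products of the vectors, the products of the multipliers, and the span of the products of the spaces $\mathcal{A}_k$. Condition P1) is preserved. So is P2), because products of linearly independent functions of distinct variables are linearly independent. The parameters $N$, $\alpha$ and $\beta$ multiply.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:gen}]
Only countably many patterns are used, so (\ref{eq:transfer}) holds for all of them outside one null set. Lemmas~\ref{lem:transfer} and~\ref{lem:rs} give, for $2\leq D\leq(K+1)/2$,
\begin{equation}\label{eq:point}
d(r_D)\geq K(K-2D+2)\,r_D=1+\sigma_Dr_D,
\end{equation}
where
$$r_D=\frac1{(K-D)(K-2D+3)}\geq\frac1{K^2},\qquad\sigma_D=D(K-2D+3)-K .$$

a) Let $D$ be the integer nearest to $(K+3)/4$, with ties rounded up. Then $2\leq D\leq(K+1)/2$ and
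$$\sigma_D=\frac{(K-1)^2}{8}+1-2\Big(D-\frac{K+3}{4}\Big)^2>\frac{(K-1)^2}{8}.$$
By concavity and $d(0)\geq1$, we have $d(r)\geq1+\sigma_Dr$ on $[0,r_D]$. The upper bound is (\ref{eq:dconv}) with $J=K$.

b) The lower bound follows from (\ref{eq:dconv}) with $J=K$. For the upper bound, fix $\mu$ with $1-1/\delta<\mu<1/2$ and let $D=\lfloor\mu K\rfloor$. As $K\to\infty$, the right-hand side of (\ref{eq:point}) tends to $1/(1-\mu)>\delta$, while $K^2r_D$ tends to $1/((1-\mu)(1-2\mu))$.

c) The case $r=0$ is covered by a). For $0<r\leq1$, let $t\geq0$ be the least integer with $(3/8)^t\leq r$. The pattern of Lemma~\ref{lem:two} satisfies $\beta/(N(\alpha+\beta))\leq(3/8)^t\leq r$ and $\alpha/(N(\alpha+\beta))\geq2^{-t-1}$. Since $(3/8)^\gamma=1/2$ and $(3/8)^t\geq3r/8$, we have $2^{-t}\geq r^\gamma/2$. Lemma~\ref{lem:transfer} now gives $d(r)\geq Kr^\gamma/4$.

For the upper bound, the choice $J=2$ in (\ref{eq:dconv}) suffices when $r\geq1/2$. For $r<1/2$, let $J=\lceil\sqrt{2/r}\,\rceil$. If $J\leq K$, then
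$$d(r)\leq K\Big(\frac1J+\frac{(J-1)r}{2}\Big)\leq K\sqrt{2r}.$$
Otherwise $K<\sqrt{2/r}$, and $d(r)\leq1+K^2r/2\leq1+K\sqrt{2r}$.

d) The trivial pattern gives $d(1/2)\geq K/2$. The cases $J=2$ and $J=3$ of (\ref{eq:dconv}) give $d(r)\leq\min\{K/2,\,K(1+r)/3\}$, which is smaller than $K/2$ for $r<1/2$. For $K=3$, this upper bound is attained at $r=0$ and at $r=1/2$, and hence everywhere by concavity and monotonicity.
\end{IEEEproof}

\subsection{Numerical Results}\label{sec:num}
Table~\ref{tab} lists the gain in sum DoF per unit of resolution near $r=0$. The first row is time sharing, which is optimal for the symmetric channels of Theorem~\ref{th:sym}. The second is the largest $\sigma_D$ in (\ref{eq:point}), and the third is the bound of Theorem~\ref{th:conv}. The new scheme beats time sharing for every $K\geq8$, since then $(K-1)^2/8>K-2$.

\begin{table}[h]
\caption{Gain in sum DoF per unit of resolution near $r=0$}\label{tab}
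\centering
\begin{tabular}{l|cccccc}
\hline\hline
Number of users $K$ & 3 & 4 & 8 & 16 & 32 & 64\\
\hline
Time sharing & 1 & 2 & 6 & 14 & 30 & 62\\
Lemma~\ref{lem:rs} (almost every channel) & 1 & 2 & 7 & 29 & 121 & 497\\
Upper bound (all positive gains) & 1 & 3 & 21 & 105 & 465 & 1953\\
\hline\hline
\end{tabular}
\end{table}

For example, let $K=64$ and $D=17$. The pattern occupies $47$ channel uses, and each receiver decodes $32$ streams of data for every stream of interference that it resolves. The sum DoF is $2048/1551\approx1.32$ at $r=1/1551$. Time sharing gives about $1.04$ at this resolution, and needs about eight times the resolution to reach $1.32$. These figures are limits as $P\to\infty$, and we make no claim about moderate powers.

\section{Conclusions}\label{sec:con}
We have shown that, on a Gaussian IC with positive gains, any DoF gain over time division forces some receivers to use exponentially many convex cells per message, whatever the codebooks are. The tradeoff was found exactly for almost all symmetric channels with strong interference and for almost all three-user channels. For almost all $K$-user channels, the gain at resolution $r\leq K^{-2}$ was found within a factor of four, and it exceeds that of time sharing by a factor of order $K$. Three questions remain open: the exact constant in this range, the exponent of $r$ in Theorem~\ref{th:gen}~c), and the converse for gains of arbitrary sign.

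\end{document}
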